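# Minimax Transfer Learning in High-dimensional Ising Models: A Transition at Width One

Claude

*Autonomous unpublished manuscript*

## Abstract

Auxiliary binary datasets can improve the estimation of a sparse Ising network. The existing guarantee, due to Kim and Park (2026), assumes comparable Hessians, very small source-to-target contrasts, and several unverified properties of a nonconvex solution. We study the problem assuming only independent samples, bounded width, sparsity, and $\ell_1$ proximity. We first extend the existing bounds to every contrast level with a convex procedure that needs none of the unverified properties. We then remove Hessian comparability and determine the minimax $\ell_2$ rate, up to constants, at every width other than one. Below width one, the usual transfer rate holds however the auxiliary observations are divided among sources. Above width one, the worst division adds a new term, which we determine in both $\ell_2$ and $\ell_1$ norm. This term can exceed the usual rate by a power of the sparsity. We also obtain the optimal signal-strength condition for graph recovery.

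## 1. Introduction

The Ising model describes conditional dependence among binary variables, and its neighborhoods are commonly estimated by penalized logistic regression (Ravikumar et al., 2010). When the population of interest supplies few observations, one would like to borrow data from related populations.

Transfer learning makes this possible in sparse linear and generalized linear models (Li et al., 2022; Tian and Feng, 2023). Kim and Park (2026) brought the approach to Ising models. Their main theorem bounds the error of a pooled logistic lasso followed by a nonconvex correction. It relies on Hessian comparability across domains and on four high-level conditions, and it applies only when the contrast is at most the noise level of a single target coordinate.

There are two obstacles to a theory without these restrictions. First, a bounded-width Ising vector need not be uniformly sub-Gaussian, so standard curvature arguments do not apply. Second, the covariates of a nodewise regression are themselves spins, and their law changes from source to source. A small change in one row of the interaction matrix can then imitate a much larger one.

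We show that the first obstacle is technical. The second is real, and for the $\ell_2$ rate it appears exactly when the width crosses one.

**Contributions.**

- **Error Bounds without High-Level Conditions:** Theorem 1 recovers both bounds of Kim and Park by convex optimization, for all contrast levels and with no curvature, local-solution, cone, or sample-size condition. In their contrast regime, the $\ell_2$ bound does not need Hessian comparability either.
- **Minimax Rates and a Transition:** Theorems 2 and 3, our main results, give matching upper and lower bounds without comparability. Above width one the rate contains an additional term, identified together with its logarithmic factor. In particular, no estimator satisfies the $\ell_1$ bound of Kim and Park over the full bounded-width class.
- **Graph Recovery at the Pooled Scale:** Theorem 4 lowers the required edge strength from the target-only scale to the optimal transfer scale.

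**Notation.** The width of a symmetric, zero-diagonal matrix $W\in\mathbb R^{p\times p}$ is $\mathrm{wd}(W)=\max_k\sum_l|W_{kl}|$. Domain $0$ is the target and domains $1,\dots,K$ are the informative sources. Domain $r$ has interaction matrix $W^{(r)}$ and $n_r\ge1$ observations. Put $\Theta^*=W^{(0)}$, $N=\sum_{r=0}^Kn_r$, and $\alpha_r=n_r/N$. For a fixed node $j$, let $w_r\in\mathbb R^{p-1}$ be row $j$ of $W^{(r)}$ without its diagonal entry, and let $\theta=w_0$. We write
$$\varepsilon_n=\sqrt{(\log p)/n},\qquad \varepsilon_0=\varepsilon_{n_0},\qquad \mathbb B(R)=\{u:\|u\|_1\le R\}.$$
All constants, including those in $\lesssim$ and $\asymp$, depend only on the width bound $\omega$.

**Organization.** Section 2 covers earlier work and the model. Section 3 defines the estimators, Section 4 states the results, and Section 5 lists what remains open. Assumptions, lemmas, and proofs are in the Appendix.

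## 2. Background

### 2.1 Related Work

Li et al. (2022) identified the minimax transfer rate for sparse linear regression, and Tian and Feng (2023) treated generalized linear models. Their pooled estimators attain this rate when the domains have similar Hessians. Li et al. (2024) and He et al. (2024) handle dissimilar designs by fitting a separate contrast for each source, an idea that our offset variant borrows. This requires sizable sources: the optimal rate of He et al. assumes sub-Gaussian designs and at least of order $K^2s\log p$ observations per source. Our minimax result allows sources of any size. Entrywise transfer for Gaussian graphical models is studied in arXiv:2612.40557. The cost of not knowing which sources are informative (Chakraborty and Maity, 2026) is a separate question.

For a single Ising model, bounded width suffices for structure learning (Klivans and Meka, 2017; Wu et al., 2019). Dagan et al. (2021) proved anti-concentration under bounded width, and Daskalakis et al. (2025) obtained anti-concentration through the Hubbard–Stratonovich transform. We combine that transform with the tail bound of Montgomery-Smith (1990). Our confidence box is an application of the doubly robust odds-ratio score (Chen, 2007; Tchetgen Tchetgen et al., 2010; see Liu et al., 2020, for high dimensions). Our lower bound uses the discrete auxiliary-spin identity of Hirsch (1983).

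### 2.2 Transfer Learning

Suppose that $\|\theta\|_0\le s$ and $\|w_r-\theta\|_1\le h$ for all $r$. The benchmark rates from regression are
$$\Psi_2=\sqrt s\,\varepsilon_N+\min\{h,\sqrt{h\varepsilon_0},\sqrt s\,\varepsilon_0\},\qquad \Psi_1=s\varepsilon_N+\min\{h,s\varepsilon_0\}.$$
For bounded-width Ising models, Theorem 1 of Kim and Park (2026) gives
$$\|\hat\theta-\theta\|_2\lesssim\sqrt s\,\varepsilon_N+\big(h\wedge\sqrt{h\varepsilon_0}\big),\qquad \|\hat\theta-\theta\|_1\lesssim s\varepsilon_N+h.\tag{1}$$
Besides mild growth conditions, that theorem assumes:

1. Hessian comparability, meaning that the inverse pooled Hessian times each domain's Hessian has bounded induced $\ell_1$ norm;
2. two restricted strong convexity conditions, a condition on the local solution returned, and a cone condition on its error;
3. $s\varepsilon_N+h\lesssim\varepsilon_0$.

Under the third assumption, $h\wedge\sqrt{h\varepsilon_0}\asymp h$, so the faster term $\sqrt{h\varepsilon_0}$ never takes effect.

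### 2.3 Ising Models

The model with matrix $W$ has probability mass proportional to $\exp(X^\top WX/2)$ on $\{-1,1\}^p$. Write $y=X_j$ and $x=X_{\setminus j}$. In domain $r$ we have $\mathbb E[y\mid x]=\tanh\langle w_r,x\rangle$. Up to an additive constant, the nodewise logistic loss is
$$\ell_r(u)=\frac1{n_r}\sum_{i\text{ in domain }r}\big\{\log\cosh\langle u,x_i\rangle-y_i\langle u,x_i\rangle\big\}.$$
Let $\ell_A=\sum_r\alpha_r\ell_r$, $\mathcal L_r=\mathbb E\ell_r$, and $\mathcal L_A=\mathbb E\ell_A$. The risk $\mathcal L_A$ is strictly convex and coercive. We denote its minimizer by $w_A$ and put $h_A=\|w_A-\theta\|_1$. Hessian comparability implies $h_A\lesssim h$ (Kim and Park, 2026, Lemma 1).

## 3. Methodology

### 3.1 Convex Transfer with a Target Confidence Box

**Confidence Box.** Given a sample, let $\hat v_k$ minimize the logistic loss of node $k$ over $\mathbb B(\omega)$. For $k\ne l$, define
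$$U_{i,kl}=X_{ik}-\tanh\Big(\sum_{m\ne k,l}\hat v_{km}X_{im}\Big),\qquad 
\tilde\Theta_{kl}=\operatorname{atanh}\left[\frac{\sum_iU_{i,kl}U_{i,lk}}{\sum_i|U_{i,kl}U_{i,lk}|}\right],\tag{2}$$
where the ratio is first clipped to $[-\tanh\omega,\tanh\omega]$. Let $\tilde\theta$ be row $j$ of (2), computed from the target sample. The box is
$$\mathcal C=\{u:\|u-\tilde\theta\|_\infty\le\rho\},\qquad\rho=C_\rho\varepsilon_0.$$

**Pooled Estimation.** With $\lambda=C_\lambda\varepsilon_N$, solve the convex program
$$\min_{u\in\mathcal D,\ d_0,\dots,d_K\in\mathbb B(\eta)}\ \sum_{r=0}^K\alpha_r\ell_r(u+d_r)+\lambda\|u\|_1\tag{3}$$
in one of three variants.

| Variant | $\mathcal D$ | $\eta$ |
|---|---|---|
| plain | $\mathbb B(2\omega)$ | $0$ |
| boxed | $\mathbb B(2\omega)\cap\mathcal C$ | $0$ |
| offset | $\mathbb B(2\omega)\cap\mathcal C$ | $h\,\mathbf 1\{h>\varepsilon_0\}$ |

> **Algorithm 1 (Convex transfer).**
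> 1. Compute $\mathcal C$ from the target sample.
> 2. Solve (3) to obtain $\hat u$.
> 3. Let $\hat\theta$ be the coordinatewise projection of $\hat u$ onto $\mathcal C$.
> 4. Optionally, form $\hat\theta^{[s]}$ by keeping the $s$ entries of $\hat\theta$ largest in absolute value.

In the plain and boxed variants, Steps 1–3 use neither $s$ nor $h$.

### 3.2 Transfer by Halfspace Tests

The conditional mean of every observation is within $h$ of $\tanh\langle\theta,x\rangle$, even at rare values of $x$. A wrong candidate $u$ is easiest to reject where $\langle u-\theta,x\rangle$ is unusually large. This suggests checking residuals on halfspaces.

Let $c_1$ be the constant in Lemma 1. Let $\mathcal V$ consist of the vectors with at most $2s$ nonzero entries, all in $(2s)^{-1}\mathbb Z\cap[-3/c_1,3/c_1]$. For $v\in\mathcal V$, let $I_v$ index the pooled observations with $\langle v,x_i\rangle\ge2$, and put $N_v=|I_v|$.

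> **Algorithm 2 (Halfspace tests).** If $h\le C_3\sqrt s\,\varepsilon_N$, return $\hat\theta^{[s]}$ from the plain variant. Otherwise return any $s$-sparse $u\in\mathbb B(\omega)\cap\mathcal C$ such that
> $$\Big|\sum_{i\in I_v}\big(y_i-\tanh\langle u,x_i\rangle\big)\Big|\le hN_v+C_2\sqrt{N_v\,s\log p}\quad\text{for all }v\in\mathcal V.\tag{4}$$

The constants $C_\rho,C_\lambda,C_2,C_3$ are fixed and sufficiently large. Either algorithm returns zero if its feasible set is empty.

## 4. Theoretical Analysis

**Assumptions and Lemmas.** Assumption 1 asks for independent observations and width at most $\omega$. Assumption 2 is the sparsity and proximity requirement of Section 2.2. Appendices S.1 and S.2 state these assumptions and the supporting lemmas.

### 4.1 Rates of Algorithms 1 and 2

**Theorem 1 (Rates for convex transfer).** *Under Assumptions 1 and 2, the following hold with probability at least $1-Cp^{-3}$.*

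*(a) The plain and boxed variants satisfy $\|\hat\theta-\theta\|_2\lesssim\sqrt s\,\varepsilon_N+h$.*

*(b) The plain variant satisfies*
$$\|\hat\theta-\theta\|_2\lesssim\sqrt s\,\varepsilon_N+\big(h\wedge\sqrt{h_A\varepsilon_0}\big),\qquad\|\hat\theta-\theta\|_1\lesssim s\varepsilon_N+h_A.$$

*(c) If $\omega<1$, the boxed variant satisfies $\|\hat\theta-\theta\|_2\lesssim\sqrt s\,\varepsilon_N+(h\wedge\sqrt{h\varepsilon_0})$.*

*(d) If $K\le p$ and $n_r\ge n_0$ for all $r$, the offset variant satisfies the bound in (c) at every width.*

*In each case $\hat\theta^{[s]}$ obeys the same bounds, and also $\|\hat\theta^{[s]}-\theta\|_q\lesssim s^{1/q}\varepsilon_0$ for $q=1,2$.*

Part (b) yields (1) under Hessian comparability alone, without assumptions 2 and 3 of Section 2.2. When $h\lesssim\varepsilon_0$, part (a) yields the $\ell_2$ bound in (1) without comparability. A union bound extends the theorem simultaneously to all nodes that satisfy Assumption 2.

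For the general case, define
$$L=\log\Big(e+\frac{Nh^2}{s\log p}\Big),\qquad \Gamma=\min\Big\{\frac h{\sqrt L},\ \sqrt s\,\varepsilon_0\Big\}.$$

**Theorem 2 (Rates at every width).** *Under Assumptions 1 and 2, with probability at least $1-Cp^{-3}$, the output $\check\theta$ of Algorithm 2 satisfies*
$$\|\check\theta-\theta\|_2\lesssim\Psi_2+\Gamma,\qquad\|\check\theta-\theta\|_1\lesssim\Psi_1+\sqrt s\,\Gamma.$$

### 4.2 Minimax Rates

For sample sizes $\mathbf n=(n_0,\dots,n_K)$, define
$$\mathcal R_q(\mathbf n)=\inf\Big\{t:\ \inf_{\hat\theta}\ \sup\ \mathbb P\big(\|\hat\theta-\theta\|_q>t\big)\le\tfrac14\Big\},$$
where the supremum is over all models satisfying Assumptions 1 and 2. A bound such as (1) depends on the sample sizes only through $n_0$ and $N$. The best possible bound of that form is $\mathcal R_q^*=\max_{\mathbf n}\mathcal R_q(\mathbf n)$, with the maximum taken over all divisions of the $N-n_0$ auxiliary observations into sources.

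**Theorem 3 (Transition at width one).** *Let $p\ge p_0(\omega)$, $s\le\sqrt p$, and $s\varepsilon_0\le1$. The following hold for every $h\in[0,2\omega]$.*

*(a) If $\omega<1$, then $\mathcal R_2(\mathbf n)\asymp\Psi_2$ for every $\mathbf n$. If $\omega\le1/12$, then also $\mathcal R_1(\mathbf n)\asymp\Psi_1$.*

*(b) If $\omega>1$ and $N\le pn_0$, then*
$$\mathcal R_2^*\asymp\Psi_2+\Gamma,\qquad\mathcal R_1^*\asymp\Psi_1+\sqrt s\,\Gamma.$$
*These orders are attained when each source has one observation.*

*(c) At every width, $\mathcal R_2(\mathbf n)\asymp\Psi_2$ if $K\le p$ and $n_r\ge n_0$ for all $r$.*

**Decomposition of the rate.** Above width one,
$$\mathcal R_2^*\asymp\underbrace{\sqrt s\,\varepsilon_N}_{\text{pooled noise}}+\underbrace{\min\{h,\sqrt{h\varepsilon_0},\sqrt s\,\varepsilon_0\}}_{\text{shared contrast}}+\underbrace{\min\{h/\sqrt L,\sqrt s\,\varepsilon_0\}}_{\text{confounding}}.$$
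The last term arises because a source may contain a spontaneously magnetized block. This block can act as a common cause of node $j$ and its neighbors, and can cancel their direct interaction. Additional auxiliary data reduce the term only logarithmically. The extremal case describes an auxiliary dataset in which each individual has their own network.

**Remark 1 (Size of the gap).** Take $h=\sqrt s\,\varepsilon_0$ and $N=sn_0$. Then $\mathcal R_2^*\asymp s^{1/4}\varepsilon_0$ at $\omega=0.99$, whereas $\mathcal R_2^*\asymp\varepsilon_0\sqrt{s/\log(e+s)}$ at $\omega=1.01$.

**Remark 2 (Comparability cannot simply be dropped).** Take $\omega>1$, $h=\varepsilon_0$, and $N=s^2n_0$. This lies in the regime of Kim and Park, and the $\ell_1$ bound in (1) is of order $\varepsilon_0$. Without comparability, the minimax $\ell_1$ error is of order $\varepsilon_0\sqrt{s/\log(e+s)}$.

**Remark 3 (Computation).** Algorithm 1 attains the rates in (a) and (c). In (b), Theorem 1(a) and sparsity show that $\hat\theta^{[s]}$ is within a factor of order $\sqrt L$ of both rates. It is optimal in $\ell_2$ when $h\lesssim\varepsilon_0$. Algorithm 2 removes the remaining factor by exhaustive search.

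### 4.3 Graph Selection

Compute (2) from the pooled sample. Clip each entry to within $\rho$ of its target-only value, and call the result $\hat\Theta$.

**Theorem 4 (Optimal edge strength).** *Suppose Assumption 1 holds and $\mathrm{wd}(W^{(r)}-\Theta^*)\le H\le2\omega$ for all $r$. Put $\beta_*=\varepsilon_N+(H\wedge\varepsilon_0)$. With probability at least $1-2p^{-3}$,*
$$\max_{k\ne l}|\hat\Theta_{kl}-\Theta^*_{kl}|\le C\beta_*.$$
*On this event, if every target edge has strength at least $\beta>2C\beta_*$, thresholding at $\beta/2$ recovers the signed graph. Conversely, if $p\ge p_0$, $\varepsilon_0\le1$, and $\beta\le c\beta_*$, every procedure fails with probability at least $1/2$ on some such model.*

The selection result of Kim and Park requires edge strength at least of order $\varepsilon_0$, even when the sources equal the target.

## 5. Discussion

Bounded width is enough for transfer learning in Ising models, and the worst-case $\ell_2$ rate changes at width one. Several cases remain open: the critical width $\omega=1$, the $\ell_1$ rate for $1/12<\omega\le1$, and intermediate source sizes when $\omega>1$. We also do not know whether the factor $\sqrt L$ can be gained in polynomial time.

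The sources in the confounding lower bound are dense and need be close to the target only in row $j$, as the fixed-node proximity assumption of Kim and Park permits. Like their main theorem, our results take the informative sources as given. Our procedures also need an upper bound on the width, and we have not evaluated them empirically.

# APPENDIX

## S.1 Technical Assumptions for Section 4

**Assumption 1 (Independence and width).** All observations are independent. Those in domain $r$ follow the Ising model with matrix $W^{(r)}$, where $\mathrm{wd}(W^{(r)})\le\omega$.

**Assumption 2 (Sparsity and proximity).** For an integer $1\le s\le p$ and some $h\in[0,2\omega]$, we have $\|\theta\|_0\le s$ and $\max_r\|w_r-\theta\|_1\le h$.

The width bound is the bounded-field assumption of Kim and Park with $M=2\omega$. It implies $\|w_r-\theta\|_1\le2\omega$, so the range of $h$ is not a restriction.

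## S.2 Lemmas for Section 4

For $t\ge1$, define the norm
$$\|v\|_{(t)}=\min\{\|v'\|_1+t\|v''\|_2:\ v=v'+v''\}.$$
It dominates $\|v\|_2$ and is nondecreasing in each $|v_k|$. Besides textbook inequalities, we use three published results. In the first two, the $\sigma$'s are independent fair signs.

- **Montgomery-Smith (1990).** For an absolute $c>0$, $\mathbb P(\sum_k\sigma_kv_k\ge c\|v\|_{(t)})\ge ce^{-t^2/c}$.
- **Maurer (2016).** If $F_i:\mathbb R^2\to\mathbb R$ are $1$-Lipschitz, then $\mathbb E\sup\sum_i\sigma_iF_i(a_i,b_i)\le\sqrt2\,\mathbb E\sup\sum_i(\sigma_ia_i+\sigma_i'b_i)$. Both suprema range over the same bounded set of sequences $(a_i,b_i)_{i\le n}$.
- **Föllmer (1982).** Let $M_{kl}$ bound the total-variation change in the conditional law of $X_k$ when $X_l$ is flipped. If the row sums of $M$ are below one and $D=\sum_{m\ge0}M^m$, then $|\mathrm{Cov}(f,g)|\le\frac14\sum_{k,l}\mathrm{osc}_k(f)D_{kl}\,\mathrm{osc}_l(g)$. Here $\mathrm{osc}_k$ is the largest change caused by flipping spin $k$.

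**Lemma 1 (Lower tail at any width).** *There are $c_1,C_1>0$ such that every Ising vector $X$ of width at most $\omega$ satisfies*
$$\mathbb P\big(\langle v,X\rangle\ge c_1\|v\|_{(t)}\big)\ge c_1e^{-C_1t^2}\qquad\text{for all }v\text{ and }t\ge1.$$
*In particular, $\mathbb E|\langle v,X\rangle|\gtrsim\|v\|_2$.*

**Lemma 2 (Uniform deviation and curvature).** *Let $X_1,\dots,X_n$ be independent Ising vectors of width at most $\omega$, not necessarily identically distributed. Let $F(X,a,b)$ be bounded and Lipschitz in $(a,b)\in[-5\omega,5\omega]^2$, with constants depending only on $\omega$. Put $F_i(u,v)=F(X_i,\langle u,X_i\rangle,\langle v,X_i\rangle)$. With probability at least $1-p^{-5}$,*
$$\sup_{u,v\in\mathbb B(5\omega)}\Big|\frac1n\sum_i\{F_i(u,v)-\mathbb EF_i(u,v)\}\Big|\lesssim\varepsilon_n.$$
*With the same probability,*
$$\|v\|_2^2\lesssim\frac1n\sum_i\langle v,X_i\rangle^2+\varepsilon_n^2\qquad\text{for all }v\in\mathbb B(5\omega).\tag{5}$$

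**Lemma 3 (Entrywise error).** *Compute (2) from $n$ independent observations whose matrices $W_i$ satisfy $\mathrm{wd}(W_i)\le\omega$ and $\mathrm{wd}(W_i-\Theta^*)\le H\le2\omega$. With probability at least $1-p^{-3}$,*
$$\max_{k\ne l}|\tilde\Theta_{kl}-\Theta_{kl}^*|\lesssim\varepsilon_n+H.$$

**Lemma 4 (Pooling bias below width one).** *Suppose Assumptions 1 and 2 hold. If $\omega<1$, then $\|\nabla\mathcal L_A(\theta)\|_1\le\frac{1+\omega}{1-\omega}h$. If $\omega\le1/12$, then $h_A\le2h$.*

For the last lemma, split the nodes other than $j$ into a block $Z$ of size $Q=\lfloor p/2\rfloor$ and a remainder $V'$.

**Lemma 5 (Sources that conceal a neighborhood).** *Let $\omega>1$, $p\ge p_0(\omega)$, $s\le\sqrt p$, $h\le2\omega$, and*
$$0<a\le\frac1{12\omega}\min\Big\{\frac1s,\frac h{\sqrt{sL}}\Big\}.$$
*There are a number $\tau$ with $a\lesssim\tau\le a$ and a law $P_\circ$ with the following property. For every $S\subset V'$ of size $s$, there is a mixture $P_S'$ of Ising models such that*
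$$\mathrm{KL}(P_S'\,\|\,P_\circ)\lesssim sa^2\big(p^{-1}+e^{-L}\big).$$
*Each component has width at most $\omega$, and its row $j$ is within $\ell_1$ distance $h$ of $\tau\mathbf 1_S$.*

## S.3 Proofs

### S.3.1 Proof of Lemma 1

The matrix $J=W+\omega I$ is positive semidefinite. Let $Y=J^{1/2}X+g$, where $g$ is an independent standard Gaussian vector. The joint density of $(X,Y)$ is proportional to $\exp(-\|Y\|_2^2/2+\langle J^{1/2}Y,X\rangle)$. Given $Y$, the spins are therefore independent with means $\tanh b_k$, where
$$b=J^{1/2}Y=JX+J^{1/2}g,\qquad\mathbb E|b_k|\le2\omega+\sqrt\omega.$$

This conditional law can be generated as follows. Place each $k$ independently in a set $I$ with probability $1-|\tanh b_k|$. Let $X_k$ be a fair sign if $k\in I$, and $\operatorname{sign}(b_k)$ otherwise. Since $1-|\tanh b_k|\ge e^{-2|b_k|}$, Jensen's inequality gives $\mathbb P(k\in I)\ge\pi_0:=e^{-4\omega-2\sqrt\omega}$.

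Let $v_I$ be $v$ with its entries outside $I$ set to zero. Convexity and monotonicity of the norm give
$$\mathbb E\|v_I\|_{(t)}\ge\|\mathbb Ev_I\|_{(t)}\ge\pi_0\|v\|_{(t)},\qquad\|v_I\|_{(t)}\le\|v\|_{(t)}.$$
Hence $\|v_I\|_{(t)}\ge\pi_0\|v\|_{(t)}/2$ with probability at least $\pi_0/2$.

Given $(Y,I)$, the variable $\langle v,X\rangle$ is a constant plus a symmetric sum of signs. Apply the Montgomery-Smith bound to the tail having the same sign as that constant. This gives $|\langle v,X\rangle|\ge c\|v_I\|_{(t)}$ with conditional probability at least $ce^{-t^2/c}$. The one-sided claim follows because $X$ and $-X$ have the same law. Taking $t=1$ gives the last assertion. ∎

### S.3.2 Proof of Lemma 2

Apply symmetrization and Maurer's inequality to $F$ and to $-F$. The expected supremum is then at most a constant times $n^{-1}\mathbb E\|\sum_i\sigma_iX_i\|_\infty+n^{-1/2}\lesssim\varepsilon_n$. The bounded-differences inequality gives the probability statement.

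For (5), take $F=|a|$. By Lemma 1, $\|v\|_2\lesssim n^{-1}\sum_i|\langle v,X_i\rangle|+\varepsilon_n$. Now apply the Cauchy–Schwarz inequality. ∎

### S.3.3 Proof of Lemma 3

**Step 1: Nodewise fits.** For deterministic $v$, put $\|v\|_P^2=n^{-1}\sum_i\mathbb E\langle v,X_i\rangle^2$. Let $e_k=\hat v_k-\Theta_k^*$, where $\Theta_k^*$ is row $k$. By Lemma 2, the population loss at $\hat v_k$ exceeds that at $\Theta^*_k$ by $O(\varepsilon_n)$.

The function $\tanh$ is $1$-Lipschitz, so the derivative of the population loss at $\Theta_k^*$ in direction $e_k$ has absolute value at most $H\|e_k\|_P$. Taylor's theorem gives
$$\tfrac12\operatorname{sech}^2(\omega)\|e_k\|_P^2\le H\|e_k\|_P+C\varepsilon_n.$$
Thus $\|e_k\|_P^2\lesssim\varepsilon_n+H^2$. Lemma 1 gives $\|e_k\|_\infty\lesssim\|e_k\|_P$, so the same bound holds after deleting any one coordinate of $e_k$.

**Step 2: A product-form bias.** Fix $k\ne l$. Given the other spins, the pair $(X_k,X_l)$ in observation $i$ has mass proportional to $\exp(W_{i,kl}X_kX_l+a_iX_k+b_iX_l)$. Here $a_i$ and $b_i$ are the fields generated by the other spins.

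Let $a,b$ be fixed linear forms in the other spins, with coefficients in $\mathbb B(\omega)$. Put $U=X_k-\tanh a$ and $V=X_l-\tanh b$. Summing over the four values of the pair gives
$$\mathbb E_i\big[e^{-W_{i,kl}X_kX_l}UV\mid\text{other spins}\big]=\chi_i(\tanh a_i-\tanh a)(\tanh b_i-\tanh b),$$
where $0<\chi_i\le e^\omega$. Put $t^*=\tanh\Theta_{kl}^*$. Since $e^{-wX_kX_l}=\cosh(w)(1-X_kX_l\tanh w)$ and $|UV|\le4$,
$$\big|\mathbb E_i[(1-t^*X_kX_l)UV]\big|\le4H+e^\omega\,\mathbb E_i\big[|a-a_i|\,|b-b_i|\big].$$
The fields $a_i,b_i$ are within $H$ of those generated by $\Theta^*$. By Step 1 and Cauchy–Schwarz, the average over $i$ of the right side, evaluated at the fitted coefficients, is $O(\varepsilon_n+H)$.

**Step 3: Inversion.** Lemma 2 is uniform in the coefficients, so the empirical average of $(1-t^*X_kX_l)UV$ at the fitted coefficients is also $O(\varepsilon_n+H)$. Moreover,
$$X_kX_lUV=|UV|\ge(1-\tanh\omega)^2.$$
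The ratio in (2) is therefore within $O(\varepsilon_n+H)$ of $t^*$. Clipping does not increase this error, and $\operatorname{atanh}$ is Lipschitz on the clipped range. We used Lemma 2 at most $p+\binom p2\le p^2$ times. ∎

### S.3.4 Proof of Lemma 4

Föllmer's inequality applies with $M_{kl}=|W_{kl}|$, and $D$ then has row sums at most $(1-\omega)^{-1}$. Since $\mathbb EX=0$, every smooth $f$ on $[-1,1]^p$ satisfies
$$\|\mathbb E[f(X)X]\|_1\le\frac{\sum_k\sup|\partial_kf|}{1-\omega},\qquad\text{and}\qquad\sum_{l\ne k}|\mathbb EX_kX_l|\le\frac\omega{1-\omega}.\tag{6}$$

We have $\nabla\mathcal L_r(\theta)=\mathbb E_r[f(x)x]$ with $f(x)=\tanh\langle\theta,x\rangle-\tanh\langle w_r,x\rangle$. Because $\operatorname{sech}^2$ is $1$-Lipschitz, $|\partial_kf|\le|\theta_k-w_{rk}|+h|\theta_k|$. Summing over $k$, applying (6), and averaging over $r$ proves the first claim.

For the second claim, let $\|u-\theta\|_1\le2h$ and $e=u-w_r$. Then $u\in\mathbb B(5\omega)$ and $\|e\|_1\le3h$. The function $f(x)=\tanh\langle u,x\rangle-\tanh\langle w_r,x\rangle-\langle e,x\rangle$ has derivatives
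$$\partial_kf=-e_k\tanh^2\langle u,x\rangle-w_{rk}\big(\tanh^2\langle u,x\rangle-\tanh^2\langle w_r,x\rangle\big).$$
Hence $\sum_k\sup|\partial_kf|\le(25\omega^2+6\omega^2)\|e\|_1$. Both parts of (6) now give
$$\|\nabla\mathcal L_r(u)-e\|_1\le\frac{\omega+31\omega^2}{1-\omega}\|e\|_1\le\tfrac13\|e\|_1\le h.$$
It follows that $u\mapsto u-\nabla\mathcal L_A(u)$ maps $\{u:\|u-\theta\|_1\le2h\}$ into itself. By Brouwer's theorem it has a fixed point there, which must be $w_A$. ∎

### S.3.5 Proof of Lemma 5

**Step 1: Component models.** Put $\gamma=(1+\omega)/2>1$, and let $m_*\in(0,1)$ solve $m_*=\tanh(\gamma m_*)$. Define the even function
$$G(m)=\frac12\log\frac{\cosh(m(\frac12+a))}{\cosh(m(\frac12-a))}=\operatorname{atanh}\big(\tanh(ma)\tanh(m/2)\big),$$
and set $\tau=G(m_*)$. The second expression shows that $a\lesssim\tau\le a$. The first shows that $|G'|\le2a$, because $u\mapsto u\tanh(mu)$ is $2$-Lipschitz.

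Write $z$ for the spins in $Z$ and $m$ for their average. For $\sigma\in\{-1,1\}^S$ and $T\in\mathbb R$, let $P_{\sigma,T}$ have mass proportional to
$$\exp\Big\{\frac{\gamma Qm^2}2+\tau y\sum_{l\in S}x_l+\frac m2\sum_{l\in S}\sigma_lx_l+Tym\Big\}.\tag{7}$$
This is an Ising model without external field, in which the nodes of $V'\setminus S$ are isolated. Its row $j$ is at $\ell_1$ distance $|T|$ from $\tau\mathbf 1_S$.

Put $h'=h/(4\omega)\le\frac12$ and suppose $|T|\le h'$. Then the rows of $y$ and of each $x_l$ have $\ell_1$ norm at most one. The rows in $Z$ have norm at most $\gamma+(s+1)/(2Q)$, which is at most $\omega$ for large $p$. So $P_{\sigma,T}$ is an admissible component whenever $|T|\le h'$.

**Step 2: Cancellation.** Set $T(\sigma)=-a\sum_l\sigma_l$. Let $\Pi$ be the joint law of $\sigma$ and the spins whose mass is proportional to (7) with $T=T(\sigma)$. Its spin marginal is the mixture $P_S=\sum_\sigma\Pi(\sigma)P_{\sigma,T(\sigma)}$.

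Summing over $\sigma_l$ produces the factor
$$2\cosh\big(m(x_l/2-ay)\big)=2\sqrt{\cosh(m(\tfrac12+a))\cosh(m(\tfrac12-a))}\ e^{-G(m)yx_l}.$$
Under $P_S$, the law of $(y,x_S)$ given $z$ is therefore proportional to $\exp(\psi y\sum_{l\in S}x_l)$, where
$$\psi=\tau-G(m),\qquad|\psi|\le2a\,\big||m|-m_*\big|.\tag{8}$$
The marginal law of $z$ is
$$\nu(z)\propto e^{\gamma Qm^2/2}F(m)^s,\qquad F(m)=\sum_{\sigma,x=\pm1}e^{\tau x+m\sigma(x/2-a)}.$$
It does not depend on which set $S$ was chosen. Define $P_\circ$ by drawing $z$ from $\nu$ and all other spins as independent fair signs.

**Step 3: Concentration of the magnetization.** Let $\mathrm{Ent}(u)$ be the entropy of a sign with mean $u$, and put $\Phi(u)=\gamma u^2/2+\mathrm{Ent}(u)$. Since $\Phi'(u)=\gamma u-\operatorname{atanh}u$, the maximum of $\Phi$ on $[0,1]$ is unique, is attained at $m_*$, and is nondegenerate. Writing $d(u)=||u|-m_*|$, we get $\Phi(m_*)-\Phi(u)\asymp d(u)^2$ on $[-1,1]$.

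At most $e^{Q\,\mathrm{Ent}(u)}$ configurations have $m=u$. For attainable $u$ with $|u|\le(1+m_*)/2$, Stirling's formula shows that their number is of order $Q^{-1/2}e^{Q\,\mathrm{Ent}(u)}$. Also, $\log F$ is even and $1$-Lipschitz, and $s\le2\sqrt Q$.

There are of order $\sqrt Q$ attainable values with $d(u)\le Q^{-1/2}$. They contribute at least $c\,e^{Q\Phi(m_*)}F(m_*)^s$ to the normalizing constant of $\nu$. Consequently,
$$\nu(m=u)\lesssim Q^{-1/2}\exp\{-cQ\,d(u)^2+2\sqrt Q\,d(u)\}.$$
For $|u|>(1+m_*)/2$, the prefactor $Q^{-1/2}$ is obtained by reducing $c$. Summing over the grid of spacing $2/Q$ gives $\mathbb E_\nu d(m)^2\lesssim1/Q$.

By (8), $s\psi^2\le4sa^2\le1$. Therefore
$$\log\mathbb E_{P_S}\frac{P_S}{P_\circ}=\log\mathbb E_\nu(1+\tanh^2\psi)^s\le2s\,\mathbb E_\nu\psi^2\lesssim\frac{sa^2}p.\tag{9}$$

**Step 4: Removing inadmissible components.** Under $\Pi$, given $(y,z)$, the $\sigma_l$ are independent with weights $e^{-am\sigma_ly}\cosh(m/2+\sigma_l\tau y)$. Their log-odds are at most $2a+2\tau\le4a$ in absolute value. Their means are thus at most $2a$ in absolute value, and the conditional mean of $\sum_l\sigma_l$ is at most $2sa\le1$ in absolute value. Hoeffding's inequality gives
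$$\Pi\big(|T|>a(1+u)\big)\le2e^{-u^2/(2s)}\qquad(u\ge0).$$
In particular, $\mathbb E_\Pi T^4\lesssim s^2a^4$. Since $h'/a\ge3\sqrt{sL}\ge1+2\sqrt{sL}$, we also have $\Pi(|T|>h')\le2e^{-2L}$.

Put $T'=T\mathbf 1\{|T|\le h'\}$ and $P_S'=\sum_\sigma\Pi(\sigma)P_{\sigma,T'(\sigma)}$. Every component of $P_S'$ is admissible. As a function of $T$, (7) is an exponential family with statistic $ym\in[-1,1]$, so $\mathrm{KL}(P_{\sigma,T'}\|P_{\sigma,T})\le(T-T')^2/2$. Convexity of the divergence and Cauchy–Schwarz give
$$\mathrm{KL}(P_S'\|P_S)\le\tfrac12\mathbb E_\Pi\big[T^2\mathbf 1\{|T|>h'\}\big]\lesssim sa^2e^{-L}.\tag{10}$$

Finally, apply the variational inequality $\mathbb E_{P'}f\le\mathrm{KL}(P'\|P)+\log\mathbb E_Pe^f$ with $f=\log(P_S/P_\circ)$. It yields
$$\mathrm{KL}(P_S'\|P_\circ)\le2\,\mathrm{KL}(P_S'\|P_S)+\log\mathbb E_{P_S}\frac{P_S}{P_\circ}.$$
The claim follows from (9) and (10). ∎

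### S.3.6 Proof of Theorem 1

**Step 1: The good event.** Let $|v|_r^2$ be the average of $\langle v,x_i\rangle^2$ in domain $r$, and put $|v|_A^2=\sum_r\alpha_r|v|_r^2$. Let $\xi_r=\nabla\ell_r(w_r)$ and $\xi=\sum_r\alpha_r\xi_r$. Each of
$$\xi,\qquad\nabla\ell_A(\theta)-\nabla\mathcal L_A(\theta),\qquad\nabla\ell_A(w_A)$$
has mean zero and is an average of $N$ independent vectors with bounded entries.

We work on the event where all three have sup-norm at most $\lambda/2$, where $\theta\in\mathcal C$, and where (5) holds for the pooled sample. For part (d) we also require (5) and $\|\xi_r\|_\infty\lesssim\varepsilon_0$ in every domain. By Hoeffding's inequality and Lemmas 2 and 3, this event has probability at least $1-Cp^{-3}$. On it, projection onto $\mathcal C$ gives
$$|\hat\theta_k-\theta_k|\le|\hat u_k-\theta_k|\wedge2\rho\qquad\text{for every }k.\tag{11}$$

**Step 2: Basic inequalities.** Let $S$ be the support of $\theta$. For a comparison point $u_0$, put $\Delta=\hat u-u_0$. If $\|g\|_\infty\le\lambda/2$, the triangle inequality gives
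$$-\langle g,\Delta\rangle+\lambda(\|u_0\|_1-\|\hat u\|_1)\le2\lambda\sqrt s\|\Delta\|_2+2\lambda\|(u_0)_{S^c}\|_1-\tfrac\lambda2\|\Delta\|_1.\tag{12}$$
On $\mathbb B(4\omega)$, the first-order Taylor remainder of $\ell_r$ for an increment $v$ is at least $\kappa|v|_r^2$, where $\kappa=\frac12\operatorname{sech}^2(4\omega)$. Thus, if $\eta=0$ and $u_0\in\mathcal D$,
$$\kappa|\Delta|_A^2\le-\langle\nabla\ell_A(u_0),\Delta\rangle+\lambda(\|u_0\|_1-\|\hat u\|_1).\tag{13}$$

**Step 3: Parts (a) and (c).** Take $u_0=\theta$. Since $|\tanh\langle\theta,x\rangle-\tanh\langle w_r,x\rangle|\le h$, we have $|\langle\nabla\ell_A(\theta)-\xi,\Delta\rangle|\le h|\Delta|_A$. Inequalities (12) and (13) give $|\Delta|_A^2\lesssim\sqrt s\,\varepsilon_N\|\Delta\|_2+h^2$. By (5), $\|\Delta\|_2^2\lesssim s\varepsilon_N^2+h^2$. Together with (11), this proves (a).

In the boxed variant, $\|\Delta\|_\infty\le2\rho$. If $\omega<1$, Lemma 4 gives $|\langle\nabla\mathcal L_A(\theta),\Delta\rangle|\lesssim h\varepsilon_0$. Use (12) with $g=\nabla\ell_A(\theta)-\nabla\mathcal L_A(\theta)$. The same argument gives $\|\Delta\|_2^2\lesssim s\varepsilon_N^2+h\varepsilon_0$. Combining this with (a) proves (c).

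**Step 4: Part (b).** If $h_A>\omega$, then (11) gives $\|\hat\theta-\theta\|_1\le3\omega\le3h_A$ and $\|\hat\theta-\theta\|_2^2\le6\rho h_A$.

Otherwise $u_0=w_A$ is feasible and $\|(w_A)_{S^c}\|_1\le h_A$. Hence
$$\kappa|\Delta|_A^2+\tfrac\lambda2\|\Delta\|_1\le2\lambda\sqrt s\|\Delta\|_2+2\lambda h_A.$$
By (5), $\|\Delta\|_2^2\lesssim s\varepsilon_N^2+h_A\varepsilon_N$. Substituting back gives $\|\Delta\|_1\lesssim s\varepsilon_N+h_A$. By (11),
$$|\hat\theta_k-\theta_k|\le|\Delta_k|+\big(|w_{A,k}-\theta_k|\wedge2\rho\big).$$
The vector formed by the last term has $\ell_1$ norm at most $h_A$ and squared $\ell_2$ norm at most $2\rho h_A$. Since $\varepsilon_N\le\varepsilon_0$, these bounds and (a) prove (b).

**Step 5: Part (d).** If $h\le\varepsilon_0$, the offset variant equals the boxed variant and (a) applies. Otherwise, compare the solution of (3) with the feasible point $u=\theta$, $d_r=w_r-\theta$. Write $\Delta=\hat u-\theta$ and $v_r=\hat u+\hat d_r-w_r=\Delta+e_r$. Then $\|e_r\|_1\le2h$ and $v_r\in\mathbb B(5\omega)$. Optimality and (12) give
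$$\kappa\sum_r\alpha_r|v_r|_r^2\le-\langle\xi,\Delta\rangle-\sum_r\alpha_r\langle\xi_r,e_r\rangle+\lambda(\|\theta\|_1-\|\hat u\|_1)\lesssim\sqrt s\,\varepsilon_N\|\Delta\|_2+h\varepsilon_0.$$
By (5) in domain $r$, together with $n_r\ge n_0$ and $h>\varepsilon_0$,
$$\|\Delta\|_2^2\le\|v_r\|_2^2+2\|\Delta\|_\infty\|e_r\|_1\lesssim|v_r|_r^2+h\varepsilon_0.$$
Averaging over $r$ yields $\|\Delta\|_2^2\lesssim s\varepsilon_N^2+h\varepsilon_0$, which proves (d).

**Step 6: Truncation.** The vector $\hat\theta^{[s]}$ is a best $s$-sparse approximation to $\hat\theta$ in every $\ell_q$ norm. Hence $\|\hat\theta^{[s]}-\theta\|_q\le2\|\hat\theta-\theta\|_q$ for $q=1,2,\infty$. In particular, its error has at most $2s$ nonzero entries, each at most $4\rho$ in absolute value. ∎

### S.3.7 Proof of Theorem 2

Put $\Lambda=h/(\sqrt s\,\varepsilon_N)$. If $\Lambda\le C_3$, Theorem 1(a) bounds the $\ell_2$ error by $C\sqrt s\,\varepsilon_N$. Sparsity then bounds the $\ell_1$ error by $Cs\varepsilon_N$. From now on assume $\Lambda>C_3$.

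**Step 1: The good event.** We have $\log|\mathcal V|\lesssim s\log p$. Given all the $x_i$, the responses are independent, with means within $h$ of $\tanh\langle\theta,x_i\rangle$. Hoeffding's inequality and a union bound show that $\theta$ satisfies (4) with probability at least $1-p^{-3}$. By Lemma 3, we may also assume $\theta\in\mathcal C$.

Next, note that
$$\frac N\Lambda=\frac{\Lambda\,s\log p}{h^2}\ge\frac{C_3\,s\log p}{4\omega^2}.\tag{14}$$
The Chernoff bound gives $\mathbb P(N_v<\mathbb EN_v/2)\le e^{-\mathbb EN_v/8}$. For large $C_3$, with probability at least $1-p^{-3}$, every $v\in\mathcal V$ with $\mathbb EN_v\ge c_1N/\Lambda$ therefore has $N_v\ge c_1N/(2\Lambda)$.

**Step 2: A separating halfspace.** Let $\Delta=\check\theta-\theta$, which we may assume is nonzero. Set $t^2=(\log\Lambda)/C_1$. For large $C_3$, we have $t\ge1$ and $t^2\asymp L$. Put $\zeta=c_1\|\Delta\|_{(t)}\ge c_1\|\Delta\|_\infty$.

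Round each entry of $3\Delta/\zeta$ toward zero to a multiple of $1/(2s)$. This gives $v\in\mathcal V$ with $\|v-3\Delta/\zeta\|_1\le1$. Consequently,
$$\{x:\langle\Delta,x\rangle\ge\zeta\}\subset\{x:\langle v,x\rangle\ge2\}\subset\{x:\langle\Delta,x\rangle\ge\zeta/3\}.$$
The first inclusion and Lemma 1 give $\mathbb EN_v\ge c_1N/\Lambda$. By Step 1 and (14), $s\log p/N_v\lesssim h^2$.

Both $\theta$ and $\check\theta$ lie in $\mathbb B(\omega)$ and satisfy (4). Subtracting the two constraints and using the second inclusion gives
$$\operatorname{sech}^2(\omega)\,\frac\zeta3\le2h+2C_2\sqrt{\frac{s\log p}{N_v}}\lesssim h.$$
Thus $\|\Delta\|_2\le\|\Delta\|_{(t)}\lesssim h$.

**Step 3: The rates.** Decomposing $\Delta$ as in the definition of $\|\Delta\|_{(t)}$, we obtain, for every vector $g$,
$$\langle g,\Delta\rangle\lesssim h\|g\|_\infty+hL^{-1/2}\|g\|_2.$$
Recall that $\Delta$ is $2s$-sparse and $\|\Delta\|_\infty\le2\rho$. Taking $g=\Delta$ gives $\|\Delta\|_2\lesssim\sqrt{h\varepsilon_0}+h/\sqrt L$. Taking $g=\operatorname{sign}(\Delta)$ gives $\|\Delta\|_1\lesssim h+h\sqrt{s/L}$. Also, $\|\Delta\|_q\lesssim s^{1/q}\varepsilon_0$. Taking the smallest of these bounds in each norm proves the theorem. ∎

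### S.3.8 Proof of Theorem 3

The upper bounds in (a) follow from Theorem 1(b),(c) and Lemma 4. Those in (b) are Theorem 2, and that in (c) is Theorem 1(d). We turn to the lower bounds.

**Step 1: Reduction to testing.** Let $1\le k\le\sqrt p$ and let $p$ be large, so that $|V'|\ge p/3$. A random $k$-subset of $V'$ meets a fixed one in more than $k/2$ points with probability at most $2^k(3k/p)^{k/2}\le p^{-k/5}$. Greedy selection therefore gives at least $p^{k/5}$ sets $S$ whose pairwise symmetric differences have size at least $k$.

For each such $S$, let the target be the star that joins $j$ to $S$ with weight $\tau$. Its width is $k\tau$. Its divergence from the uniform law is $k(\tau\tanh\tau-\log\cosh\tau)\le k\tau^2/2$.

Suppose that, for every $S$, the law of the full data has divergence at most $(k\log p)/20$ from one common law. By Fano's inequality, any rule for identifying $S$ errs with average probability at least $1/2$. The parameters are separated by $\tau k^{1/q}$ in $\ell_q$ norm, so
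$$\mathcal R_q(\mathbf n)\ge\tau k^{1/q}/2.\tag{15}$$
This remains true if the source matrices are drawn at random from admissible ones, since an average risk is at most the maximal risk. Below, $c>0$ is a sufficiently small constant.

**Step 2: The benchmark terms.** These two constructions follow Li et al. (2022) and apply to every $\mathbf n$.

First, let every source equal the target, with $k=s$ and $\tau=c\varepsilon_N$. The total divergence from the uniform law is at most $c^2s\log p$. Thus (15) gives $\mathcal R_q\gtrsim s^{1/q}\varepsilon_N$.

Second, let every source matrix be zero, with
$$k=\max\{1,\min(s,\lfloor h/\varepsilon_0\rfloor)\},\qquad\tau=c(h\wedge\varepsilon_0).$$
Then $k\tau\le h$, and the total divergence is at most $c^2k\log p$. Moreover,
$$k\tau\asymp\min\{h,s\varepsilon_0\},\qquad\sqrt k\,\tau\asymp\min\{h,\sqrt{h\varepsilon_0},\sqrt s\,\varepsilon_0\}.$$
In both constructions the width is at most $cs\varepsilon_0\le\omega$. Together they give $\mathcal R_q(\mathbf n)\gtrsim\Psi_q$, which proves (a) and (c).

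**Step 3: The confounding term.** Let $\omega>1$ and $h>0$, and give each source one observation. Apply Lemma 5 with
$$a=c\min\{\varepsilon_0,h/\sqrt{sL}\}=c\,\Gamma/\sqrt s.$$
This choice is permitted because $s\varepsilon_0\le1$. Use the resulting $\tau\asymp a$, and take $k=s$.

Given $S$, draw the source matrices independently from the mixing distribution of $P_S'$. The auxiliary observations are then independent with law $P_S'$. Compare the data with $n_0$ uniform observations and $N-n_0$ observations from $P_\circ$. The divergence is at most
$$Csa^2\big(n_0+N/p+Ne^{-L}\big),$$
where $C$ does not depend on $c$.

Since $N\le pn_0$ and $a\le c\varepsilon_0$, the first two terms total at most $2Cc^2s\log p$. Since $sa^2\le c^2h^2$ and $e^{-L}\le s\log p/(Nh^2)$, the third is at most $Cc^2s\log p$. For small $c$, (15) applies and gives $\mathcal R_2\gtrsim\Gamma$ and $\mathcal R_1\gtrsim\sqrt s\,\Gamma$. With Step 2, this proves (b). ∎

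### S.3.9 Proof of Theorem 4

Apply Lemma 3 to the target sample with $H=0$, and to the pooled sample with the given $H$. Each clipping interval then contains the true entry. The entrywise error is therefore at most $\min\{C(\varepsilon_N+H),2\rho\}\lesssim\beta_*$. The thresholding claim follows.

For the converse, use the two constructions of Step 2 in Section S.3.8 with $k=1$, and with weights $c'\varepsilon_N$ and $c'(H\wedge\varepsilon_0)$ for a small $c'>0$. Both satisfy $\mathrm{wd}(W^{(r)}-\Theta^*)\le H$. The larger of the two weights is at least $c'\beta_*/2$. In that construction, Fano's inequality shows that any procedure misidentifies the single edge with probability at least $1/2$. ∎
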